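# Quantization *with* Organization: topology preserving planar maps reach Zador's bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether being organized forces a two-dimensional Kohonen map to be a worse quantizer. Asymptotically it does not. For every density on a rectangle, the $p\times p$ grid has perfectly topology preserving states whose distortion is equivalent to the optimal one as $p\to\infty$. We then take a continuous positive density and require the weights to be uniformly bi-Lipschitz in the units. Asymptotic optimality without topographic error is then possible exactly when a first order differential inclusion has a solution. For uniform stimuli, this means an aspect ratio of at most $2/\sqrt3$. When there is no solution, no large optimal quantizer can be labelled as an organized map. The results concern the states of the map, not the dynamics of the algorithm.

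## Introduction

A Kohonen map is expected to meet two demands:

1. its weights should quantize the distribution of the stimuli well,
2. its cells should touch one another as its units do on the grid.

The two are usually regarded as competing. Fort and Pagès [1] put a figure on the conflict. For uniform stimuli on the square, the grid equilibrium of the 8-neighbor algorithm has about 4% more distortion than the hexagonal quantizer, and they attribute this defect to the organization imposed by the neighborhood function. We leave the algorithm aside and ask: *what is the least quantization defect of an organized state?*

Let $\Omega$ be a closed rectangle with sides parallel to the axes, and let $\mu=f(\omega)d\omega$ be a probability on $\Omega$. The unit set is $I=\{1,\dots,p\}^2$, and $n=p^2$. A *state* is a family of weights $x=(x_i)_{i\in I}$ in $\mathbb R^2$. Its cells and its distortion are
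$$C_i=\{\omega\in\Omega:\ |\omega-x_i|\le|\omega-x_j|\ \ \forall j\},\qquad V_0(x)=\int\min_i|x_i-\omega|^2\mu(d\omega).$$
We call $x$ *organized* if

- **(O1)** $C_i\cap C_j\ne\emptyset$ implies $\|i-j\|_\infty\le1$,
- **(O2)** $\|i-j\|_1=1$ implies $C_i\cap C_j\neq\emptyset$.

This is perfect topology preservation in the sense of Villmann, Der, Herrmann and Martinetz [2], with the cells masked by $\Omega$. Condition (O1) alone expresses the absence of topographic error [3] for the 8-neighbor grid.

Without any constraint, the theorems of Zador and Fejes Tóth (see [4]) give
$$\lim_{n\to\infty} n\inf V_0=c_6\|f\|_{1/2},\qquad c_6=\frac5{18\sqrt3},\qquad \|f\|_{1/2}=\Big(\int\sqrt f\Big)^2. \tag{1}$$
A sequence of states is *asymptotically optimal* if $nV_0$ tends to this limit, that is, if its quantization defect vanishes.

Even for the uniform square the answer is not immediate: $p$ staggered rows of $p$ regular hexagons fill a rectangle of aspect ratio $2/\sqrt3$. For other densities one would like to bend the lattice smoothly, but a fixed smooth compander is in general suboptimal in dimension 2 (Gersho [5], Bucklew [6]). The standard way to reach (1) is to juxtapose unrelated hexagonal patches, which pays no attention to the grid. We know of no earlier determination of the limit under (O1) and (O2).

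Section 1 shows that this limit is still (1), for every $f$. Section 2 determines, for continuous positive $f$, when (1) can be reached under (O1) without degenerate spacings between the weights.

Several tools are borrowed. The oscillations of Lemma 2 are the basic step of Gromov's convex integration [7], and those of Lemma 4 come from the two-well problem of elasticity [8]. The rounding in Lemma 1 reflects the integral convexity of diagonally dominant forms [9]. That almost optimal cells are almost regular hexagons is known [10, 11]; we include the short argument for the version we need.

Throughout, $S=[0,1]^2$, $|E|$ is the area of a set and $|F|$ is the Frobenius norm of a matrix. We write $F=(v_1,v_2)$ for the matrix with columns $v_1,v_2$.

## 1 The defect of quantization of the organized states

**Theorem 1.** *For every probability density $f$ on $\Omega$, there are organized states $x^{(p)}$, defined for all large $p$ and with weights in $\Omega$, such that*
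$$p^2\,V_0(x^{(p)})\longrightarrow c_6\|f\|_{1/2}.$$

The states are obtained by sampling a map $u$ defined on $S$:
$$x_i=u(t_i),\qquad t_i=\tfrac1p\big(i-(\tfrac12,\tfrac12)\big).$$
The relevant open set of matrices is
$$\mathcal U=\big\{(v_1,v_2):\ \det(v_1,v_2)>0,\ \ |\langle v_1,v_2\rangle|<\min(|v_1|^2,|v_2|^2)\big\}.$$
It contains the positive diagonal matrices. It also contains the *hexagonal* ones, defined by $|v_1|^2=|v_2|^2=\frac2{\sqrt3}\det F>0$. For invertible $F$, set
$$m(F)=\int_{[0,1]^2}\operatorname{dist}(F\tau,F\mathbb Z^2)^2\,d\tau .$$
This function is continuous and at most $|F|^2$. It equals $c_6\det F$ when $F$ is hexagonal.

**Lemma 1.** *Let $u:S\to\mathbb R^2$ be bi-Lipschitz with $u(S)\supset\Omega$, and let $T=u^{-1}(\Omega)$. Assume that $u$ is $C^1$ on a neighborhood of $T$ in $S$ and that $Du\in\mathcal U$ on $T$. Then the sampled states satisfy (O1) for large $p$, and also (O2) if $u(S)=\Omega$. Moreover*
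$$p^2V_0\longrightarrow\int_T m(Du)\,f(u)\,\det Du\;dt. \tag{2}$$

*Proof.* For $\omega=u(t)\in\Omega$, put $F=Du(t)=(v_1,v_2)$ and $\tau=pt+(\frac12,\frac12)$. Since $u$ is bi-Lipschitz, any unit whose cell contains $\omega$ is at bounded distance from $\tau$. For all units $k$ at bounded distance from $\tau$,
$$p\,(x_k-\omega)=F(k-\tau)+o(1), \tag{3}$$
uniformly in $\omega$. With $g=\langle v_1,v_2\rangle$ and $s_a=|v_a|^2-|g|$, we have
$$|Fz|^2=|g|\,(z_1\pm z_2)^2+s_1z_1^2+s_2z_2^2, \tag{4}$$
where the sign is that of $g$. By compactness, $s_1,s_2\ge s_0>0$ on $T$.

Suppose that $\omega\in C_i\cap C_j$ and that $z=i-j$ has $\|z\|_\infty\ge2$. Put $z'_a=\sin(\pi z_a/2)$. On the integers this function is odd, 1-Lipschitz and preserves parity. Hence $z'\equiv z$ mod 2, $|z'_a|\le\min(1,|z_a|)$ and $|z'_1\pm z'_2|\le|z_1\pm z_2|$. By (4),
$$|Fz'|^2\le|Fz|^2-3s_0 .$$
The points $k^\pm=\frac12(i+j\pm z')$ are integer and lie in the box spanned by $i$ and $j$, so they are units. The parallelogram identity and (3) give
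$$p^2\big(|x_{k^+}-\omega|^2+|x_{k^-}-\omega|^2\big)\le p^2\big(|x_i-\omega|^2+|x_j-\omega|^2\big)-\tfrac32s_0+o(1).$$
This is impossible for large $p$, which proves (O1).

Now let $u(S)=\Omega$ and $j=i+e_a$, and take $\omega=\frac12(x_i+x_j)\in\Omega$. By (3), $\tau=\frac12(i+j)+o(1)$. Thus
$$p^2|x_k-\omega|^2=\tfrac14|Fz|^2+o(1),\qquad z=2k-i-j\equiv e_a \bmod 2 .$$
By (4), $|Fz|^2\ge|Fe_a|^2+4s_0$ unless $z=\pm e_a$. So the nearest weight is $x_i$ or $x_j$. They are equidistant from $\omega$, which proves (O2).

Finally, $p^2\min_k|x_k-u(t)|^2$ is bounded on $T$. For $t$ interior to $S$ it equals $\operatorname{dist}(F\tau,F\mathbb Z^2)^2+o(1)$, a function continuous in $(t,\tau)$ and periodic in $\tau$. Averaging the fast variable $\tau$ against the integrable weight $f(u)\det Du$ gives (2). ∎

The next lemma makes one column of $Du$ oscillate while the other is left almost unchanged. It also holds with the two variables exchanged.

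**Lemma 2.** *Let $u$ be smooth with $\det Du>0$ on an open set $O$, and let $K\subset O$ be compact. Let $\gamma:O\times\mathbb R/\mathbb Z\to\mathbb R^2$ be smooth, with*
$$\int_0^1\gamma(t,s)\,ds=\partial_1u(t),\qquad \det\big(\gamma(t,s),\partial_2u(t)\big)>0,$$
*and $\gamma(t,\cdot)\equiv\partial_1u(t)$ for $t\notin K$. Then, for large $N$, there is a diffeomorphism $\Phi_N$ of the plane, equal to the identity outside $K$, such that, uniformly on $K$,*
$$\Phi_N(t)=t+O(1/N),\qquad D(u\circ\Phi_N)(t)=\big(\gamma(t,Nt_1),\partial_2u(t)\big)+O(1/N).$$

*Proof.* Set
$$\Phi_N(t)=t+\frac1N\int_0^{Nt_1}\big(Du(t)^{-1}\gamma(t,s)-e_1\big)\,ds$$
on $O$, and extend it by the identity. The integral is periodic in its upper limit. Therefore
$$D\Phi_N(t)=Du(t)^{-1}\big(\gamma(t,Nt_1),\partial_2u(t)\big)+O(1/N),$$
and this matrix has positive determinant for large $N$. A proper local diffeomorphism of the plane is a diffeomorphism. In particular $\Phi_N(K)=K$, and the chain rule concludes. ∎

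The key fact is that *any* orientation preserving map can be pleated into $\mathcal U$, while its derivative grows by at most a universal factor.

**Lemma 3.** *Let $u$ be smooth with $\det Du>0$ on an open set $O$, and let $T\subset O$ be compact. Let $W\subset O$ be an open set containing $\Sigma=\{t\in T: Du(t)\notin\mathcal U\}$. There is a diffeomorphism $\Phi$, compactly supported in $W$ and uniformly as close to the identity as we wish, such that $\tilde u=u\circ\Phi$ satisfies*
$$D\tilde u\in\mathcal U\ \text{ on }T,\qquad |D\tilde u|\le3|Du|\ \text{ and }\ \det D\tilde u\ge\tfrac13\det Du\ \text{ on }O .$$

*Proof.* Write $Du=(v_1,v_2)$. The set $\Sigma$ is the union of the compact sets
$$\Sigma_a=\{t\in T:|\langle v_1,v_2\rangle|\ge|v_a|^2\},\qquad a=1,2 .$$
By the strict Cauchy–Schwarz inequality, $\Sigma_1$ lies in $W_1=W\cap\{|v_1|<|v_2|\}$ and $\Sigma_2$ lies in $W_2=W\cap\{|v_2|<|v_1|\}$. These open sets are disjoint, so we may treat them separately. By symmetry we only treat $W_1$.

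Let $v_2^\perp$ be $v_2$ rotated by $-\pi/2$. On $W_1$, write $v_1=c_0v_2+h_0v_2^\perp$, so that $h_0>0$ and $c_0^2+h_0^2<1$. By the definition of $\mathcal U$,
$$(cv_2+hv_2^\perp,\,v_2)\in\mathcal U\iff |c|<1\ \text{ and }\ h>\psi(c):=\sqrt{|c|-c^2}.$$
Note that $\psi\le\frac12$ and that $\psi(c)\to0$ as $|c|\to1$. So we let $c$ stay near $\pm1$, and raise $h$ briefly whenever $c$ changes.

Choose smooth compactly supported functions $\chi,\tilde\chi:W_1\to[0,1]$, with $\chi=1$ near $\Sigma_1$ and $\tilde\chi=1$ on $\operatorname{supp}\chi$. Let $K=\operatorname{supp}\tilde\chi$. Choose $c_*<1$ such that $|c_0|<c_*$ and $\psi(c_*)<h_0/2$ on $K$.

Let $\hat c(t,\cdot)$ be the 1-periodic step function equal to $c_0$, $c_*$, $-c_*$ on three consecutive intervals of lengths
$$1-\chi,\qquad \tfrac\chi2\big(1+\tfrac{c_0}{c_*}\big),\qquad \tfrac\chi2\big(1-\tfrac{c_0}{c_*}\big),$$
the first one starting at $0$. Its mean is $c_0$, and the endpoints $\xi_1,\xi_2,\xi_3$ of these intervals are smooth in $t$. Let $c(t,\cdot)$ be the convolution of $\hat c(t,\cdot)$ with a smooth probability density supported in $[-\delta,\delta]$. Then $c$ is smooth in $(t,s)$.

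Let $b$ be smooth and 1-periodic with values in $[0,1]$, equal to $1$ within $\delta$ of $\mathbb Z$ and to $0$ beyond $2\delta$. Put
$$\beta(t,s)=1-\prod_{l=1}^3\big(1-b(s-\xi_l(t))\big),\qquad \bar\beta(t)=\int_0^1\beta(t,s)\,ds\le12\delta,$$
$$h=h_0+\tilde\chi\,(\beta-\bar\beta),\qquad \gamma=c\,v_2+h\,v_2^\perp .$$
Then $\gamma$ has mean $v_1$ and equals $v_1$ outside $K$. Take $\delta$ so small that $12\delta<h_0/2$ on $K$. On $K$ we then have $h_0/2<h<2$ and $|c|\le c_*$, hence
$$|(\gamma,v_2)|\le\sqrt6\,|Du|,\qquad \det(\gamma,v_2)\ge\tfrac12\det Du .$$

It remains to check that $h>\psi(c)$ for $t\in T\cap K$. One of three cases occurs.

- $t\in\operatorname{supp}\chi$ and $s$ is within $\delta$ of an endpoint. Then $h=h_0+1-\bar\beta>1$.
- $c=\pm c_*$. Then $h>h_0/2>\psi(c_*)$.
- $c=c_0$ and $\chi(t)<1$. The closure of $\{t\in T\cap K:\chi(t)<1\}$ is compact and misses $\Sigma$, so $h_0-\psi(c_0)$ has a positive minimum there. For small $\delta$ we get $h\ge h_0-12\delta>\psi(c_0)$.

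So $(\gamma,v_2)$ stays in a compact subset of $\mathcal U$ for $t\in T\cap K$. Lemma 2 with large $N$ concludes. ∎

*Proof of Theorem 1.* We place optimal patches anywhere on the grid and join them by an arbitrary diffeomorphism. We then squeeze the joints into thin bands and pleat them.

*Step 1: patches.* Cut $\Omega$ into $M^2$ congruent rectangles $Q_l$. Choose numbers $\rho_l>0$ with $\sum_l\rho_l|Q_l|<1$, and hexagonal matrices $F_l$ with $\det F_l=1/\rho_l$. Cut each $Q_l$ again into $M'^2$ congruent rectangles $R$.

For $R\subset Q_l$, the parallelograms $F_l^{-1}R$ are translates of one another. They have total area $\rho_l|Q_l|$ and diameter $O(1/M')$. Split $S$ into vertical strips, the $l$-th having area greater than $\rho_l|Q_l|$. Parallelograms tile the plane, so for $M'$ large the interior of the $l$-th strip contains pairwise disjoint closed translates $P_R$ of all these $F_l^{-1}R$.

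*Step 2: joints.* Let $R'$ be the rectangle with the same center as $R$ and half its size. There is a smooth diffeomorphism $w:S\to\Omega$ such that:

- near $\partial S$, $w$ is affine with positive diagonal linear part;
- near each $P_R$, $w$ is the affine map with linear part $F_l/2$ that sends $P_R$ onto $R'$.

Indeed, two orientation preserving embeddings of finitely many disjoint closed discs in an open rectangle differ by a compactly supported diffeomorphism. This is the disc theorem (see [12, Ch. 8]), applied to discs slightly larger than the $P_R$.

*Step 3: squeezing.* For $0<\eta<1$, choose a smooth diffeomorphism $g_\eta(\omega)=(g^1(\omega_1),g^2(\omega_2))$ of $\Omega$, with $0<(g^a)'\le2$, that dilates each $R'$ about its center by the factor $2(1-\eta)$. Put $u_\eta=g_\eta\circ w$. Then
$$|Du_\eta|\le\Lambda:=2\sup|Dw|,$$
and *this bound does not depend on $\eta$*. The matrix $Du_\eta$ is positive diagonal near $\partial S$, and it equals $(1-\eta)F_l$ on $P_R$. The set where $Du_\eta\notin\mathcal U$ is therefore a compact subset of $\operatorname{int}S\setminus\bigcup P_R$.

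*Step 4: pleating.* Take a neighborhood $W$ of this set whose closure lies in $\operatorname{int}S\setminus\bigcup P_R$, and apply Lemma 3 with $T=\overline W$. We get a smooth diffeomorphism $\tilde u_\eta:S\to\Omega$ that equals $u_\eta$ on the patches. It satisfies $D\tilde u_\eta\in\mathcal U$ and $|D\tilde u_\eta|\le3\Lambda$ everywhere.

The images of the patches cover $\Omega$ except for a set $G_\eta$ of area at most $2\eta|\Omega|$. By Lemma 1, the sampled states are organized for large $p$, and
$$\lim_p p^2V_0\le c_6\sum_l\frac{\mu(Q_l)}{\rho_l}+9\Lambda^2\mu(G_\eta).$$

The last term tends to $0$ with $\eta$, because $\mu$ has a density. The infimum of the sum over the admissible $\rho_l$ is
$$\Big(\sum_l\sqrt{\mu(Q_l)|Q_l|}\Big)^2=\|f_M\|_{1/2},$$
where $f_M$ is the average of $f$ on each $Q_l$. As $M\to\infty$, $f_M\to f$ in $L^1$, hence $\|f_M\|_{1/2}\to\|f\|_{1/2}$. A diagonal sequence and (1) complete the proof. ∎

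So the 4% of [1] belongs to the grid equilibrium. The property of being organized accounts for none of it.

## 2 About the regularity of the organized states

The bands of Step 3 contain very thin cells. To see whether they can be avoided, call a sequence of states *regular* if, for some $L$ independent of $p$,
$$L^{-1}|i-j|\le p\,|x_i-x_j|\le L\,|i-j|\qquad(i,j\in I).$$
In this section $f$ is continuous and positive on $\Omega$, and $\rho=\sqrt f\big/\int\sqrt f$ is the optimal density of the weights.

**Theorem 2.** *For such $f$, the following are equivalent.*

*(i) There is a regular, asymptotically optimal sequence of states satisfying (O1), defined for infinitely many $p$.*

*(ii) There is a bi-Lipschitz map $u$ from $S$ onto $\Omega$ such that, almost everywhere,*
$$\rho(u)\,|\det Du|=1,\qquad \rho(u)\,|\partial_1u|^2\le\frac2{\sqrt3},\qquad \rho(u)\,|\partial_2u|^2\le\frac2{\sqrt3}. \tag{5}$$

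*Under (ii), the sequence can be defined for all large $p$. If $u$ is smooth up to the boundary, it can also be chosen to satisfy (O2).*

Thus the grid behaves like a cloth whose threads may be crumpled but not stretched.

*Proof that (i) implies (ii).*

*Step 1: the limit map.* Let $u_p$ be equal to $x_i$ on the square of side $1/p$ centered at $t_i$. These functions are uniformly bounded, by regularity and because $V_0\to0$. Along a subsequence, they converge uniformly to an $L$-bi-Lipschitz map $u$.

For any asymptotically optimal sequence, $\frac1n\sum\delta_{x_i}$ converges weakly to $\rho\,d\omega$ [4, Theorem 7.5]. So $u$ carries $dt$ to $\rho\,d\omega$. This gives $u(S)=\Omega$ and the equality in (5). It also follows that $\max_i\sup_{\omega\in C_i}|\omega-x_i|\to0$, and that only $o(n)$ cells meet $\partial\Omega$.

*Step 2: most cells are almost regular hexagons.* Consider the $n'\le n$ cells of positive area. Let $C_i$ have area $A_i$ and $k_i$ sides, and put
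$$b_i=n\int_{C_i}\rho,\qquad q_i=A_i^2\Big/\int_{C_i}|\omega-x_i|^2d\omega .$$
Then $\sum b_i=n$. Since $f=\|f\|_{1/2}\,\rho^2$ is continuous and positive,
$$\frac{nV_0}{\|f\|_{1/2}}=(1+o(1))\,\frac1n\sum_i\frac{b_i^2}{q_i}. \tag{6}$$

We use two classical facts (see [13] and [11, Section 1.2]). By Euler's formula, $\sum(k_i-6)\le0$. By Fejes Tóth's moment lemma,
$$q_i\le q(k_i),\qquad q(k)=\frac{2k}{\frac13\tan\frac\pi k+\cot\frac\pi k}<2\pi,$$
with equality only for a regular polygon centered at $x_i$.

Here $q(3)<q(4)=6$, $q(5)=6.178\ldots$, and $q:=q(6)=1/c_6=6.2353\ldots$. In particular $q+\frac1{20}>2\pi+10^{-3}$. Hence
$$\Delta_i:=q+\frac{k_i-6}{20}-q_i$$
is nonnegative, and it exceeds $10^{-3}$ unless $k_i=6$. Summing the identity
$$\frac{b_i^2}{q_i}=\frac{2b_i}q-\frac{q_i}{q^2}+\frac{(b_i-q_i/q)^2}{q_i}$$
and using $\sum q_i\le n'q-\sum\Delta_i$, we get
$$\sum_i\frac{b_i^2}{q_i}\ \ge\ \frac nq+\frac{n-n'}q+\sum_i\frac{\Delta_i}{q^2}+\sum_i\frac{(b_i-q_i/q)^2}{q_i}.$$
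By (6) and asymptotic optimality, the last three terms are $o(n)$. So, apart from $o(n)$ units, $C_i$ is a hexagon interior to $\Omega$ with $q_i=q+o(1)$ and $b_i=1+o(1)$. Call these units *good*.

Convex sets of unit area with bounded second moment about the origin are uniformly bounded. By compactness and the equality case above, the good cells, centered at $x_i$ and rescaled to unit area, are uniformly close to regular hexagons centered at the origin.

Each of the six sides of a good cell is shared with a unit $j$ whose weight is the mirror image of $x_i$ in that side. For these six units,
$$|x_j-x_i|^2=(1+o(1))\frac2{\sqrt3}A_i=(1+o(1))\frac{2}{\sqrt3\,p^2\rho(x_i)}. \tag{7}$$

*Step 3: these six units include $i+e_1$ and $i+e_2$.* Consecutive sides share a vertex. By (O1), the six units therefore form a cycle of 8-neighbor steps among the eight neighbors of $i$.

Among those eight, $i+e_1+e_2$ is adjacent only to $i+e_1$ and $i+e_2$. Likewise, $i+e_1-e_2$ is adjacent only to $i+e_1$ and $i-e_2$. A cycle that avoids $i+e_1$ thus avoids both corners, and it has at most five elements. So the cycle contains $i+e_1$, and in the same way $i+e_2$.

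*Step 4: passing to the limit.* The difference quotients $p\,(u_p(\cdot+e_a/p)-u_p)$ are bounded and converge weakly to $\partial_au$ in the interior of $S$. By (7), their squared norms converge in measure to $2/(\sqrt3\rho(u))$. Weak lower semicontinuity of the $L^2$ norm, applied on every compact subset of the interior, gives the two inequalities in (5). ∎

For the converse we must take up the slack in these inequalities. For $2/\sqrt3<\kappa\le2$, consider the open set
$$\mathcal K_\kappa=\big\{F=(v_1,v_2):\ |v_1|^2<\kappa\det F,\ \ |v_2|^2<\kappa\det F\big\}.$$
It is contained in $\mathcal U$. Indeed, after scaling to $\det F=1$,
$$\langle v_1,v_2\rangle^2=|v_1|^2|v_2|^2-1<2|v_a|^2-1\le|v_a|^4\qquad(a=1,2).$$

**Lemma 4.** *Let $v$ be smooth with $Dv\in\mathcal K_\kappa$ on an open set $O\subset S$, and let $\varepsilon>0$. There is a diffeomorphism $\Phi$, compactly supported in $O$ and uniformly within $\varepsilon$ of the identity, such that $\tilde v=v\circ\Phi$ satisfies:*

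- *$D\tilde v\in\mathcal K_\kappa$ and $|\det D\tilde v/\det Dv-1|<\varepsilon$ on $O$;*
- *$|\partial_a\tilde v|^2>(\kappa-\varepsilon)\det D\tilde v$ for $a=1,2$, outside a subset of $O$ of area at most $\varepsilon$.*

*Proof.* Write $Dv=(v_1,v_2)$. The determinant of $(v_1+\theta v_2,v_2)$ does not depend on $\theta$. This matrix lies in $\mathcal K_\kappa$ exactly when $\theta_-<\theta<\theta_+$, where $\theta_-<0<\theta_+$ are the roots of $|v_1+\theta v_2|^2=\kappa\det Dv$. These roots are simple, hence smooth in $t$.

Take the 1-periodic step function of $s$ with mean zero that equals $\theta_+$ on an interval starting at $0$ and $\theta_-$ on the rest of the period. Mollify it at scale $\delta$. Multiply it by $(1-\delta)\chi(t)$, where $\chi:O\to[0,1]$ is smooth, compactly supported, and equal to $1$ on a compact set $K_0$ with $|O\setminus K_0|<\varepsilon/4$. Call the result $\theta(t,s)$, and apply Lemma 2 to $\gamma=v_1+\theta v_2$.

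For large $N$, the new derivative stays in $\mathcal K_\kappa$. Its second column and its determinant change by $O(1/N)$. If $t\in K_0$ and $Nt_1$ is not within $\delta$ of a jump, the squared norm of its first column is $\kappa-O(\delta)-O(1/N)$ times its determinant. The remaining points of $K_0$ have area at most $4\delta+o(1)$ as $N\to\infty$.

Choose $\delta$ small and then $N$ large. Repeat the operation on the second column, which disturbs the first column and the determinant as little as we wish. ∎

*Proof that (ii) implies (i).* After reflecting $S$ if necessary, $u$ preserves orientation. Fix a small $\varepsilon>0$ and let $\kappa=2/\sqrt3+\varepsilon$. By (5), $Du$ takes its values a.e. in a compact subset of $\mathcal K_\kappa$.

We use the theorem of Daneri and Pratelli [14, Theorem 1.1]. An orientation preserving $L$-bi-Lipschitz map of a bounded planar open set can be approximated, uniformly and in $W^{1,1}$, by smooth diffeomorphisms that have the same image and boundary values and are $CL^{28/3}$-bi-Lipschitz, with $C$ universal.

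Take such an approximation $v$, within $\varepsilon$ of $u$, and so close that the open set $O=\{Dv\in\mathcal K_\kappa\}$ has area greater than $1-\varepsilon$. Apply Lemma 4 on $O$, and call the result $v'$.

Let $\Omega_\varepsilon$ be $\Omega$ shrunk about its center by the factor $1/(1+\varepsilon)$. Let $T\subset\operatorname{int}S$ be a compact neighborhood of $v'^{-1}(\Omega_\varepsilon)$. The set $\{t\in T:Dv'\notin\mathcal U\}$ is disjoint from $O$, so it has an open neighborhood $W\subset\operatorname{int}S$ of area less than $\varepsilon$.

Apply Lemma 3, with $\Phi$ within $\varepsilon$ of the identity and so close to it that $v''=v'\circ\Phi$ satisfies $v''^{-1}(\Omega_\varepsilon)\subset T$. Let $u_\varepsilon$ be $v''$ followed by the dilation that sends $\Omega_\varepsilon$ onto $\Omega$.

On $\mathcal K_\kappa$ we have $|F|^2<4\det F$. Together with the bounds of Lemmas 3 and 4, this shows that $|Du_\varepsilon|$ and $1/\det Du_\varepsilon$ are bounded independently of $\varepsilon$. The domain and the image of $u_\varepsilon$ are convex, so these maps are uniformly bi-Lipschitz. Lemma 1 applies to each of them.

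As $\varepsilon\to0$, $u_\varepsilon\to u$ uniformly and $|u_\varepsilon^{-1}(\Omega)|\to1$. Moreover, in measure,
$$\det Du_\varepsilon\to\frac1{\rho(u)},\qquad \frac{|\partial_au_\varepsilon|^2}{\det Du_\varepsilon}\to\frac2{\sqrt3}\quad(a=1,2).$$
Hence $m(Du_\varepsilon)\to c_6/\rho(u)$ in measure. By bounded convergence, the limit (2) tends to
$$c_6\int_S\frac{f(u)}{\rho(u)^2}\,dt=c_6\|f\|_{1/2}.$$
A diagonal sequence gives (i), for all large $p$.

If $u$ is smooth up to the boundary, take $v=u$ and $O=\operatorname{int}S$, and set $u_\varepsilon=v'$. Then $u_\varepsilon(S)=\Omega$ and $Du_\varepsilon\in\mathcal U$ on all of $S$, so Lemma 1 also gives (O2). ∎

Condition (ii) has a simple geometric consequence. Let $d_\rho$ be the distance on $\Omega$ with length element $\sqrt\rho\,|d\omega|$, and let $r=\max_\omega d_\rho(\omega,\partial\Omega)$.

**Corollary 1.** *With $\lambda=(4/3)^{1/4}$, condition (ii) implies*
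$$0.465\ldots=\frac1{2\lambda}\le r\le\frac\lambda2=0.537\ldots$$
*For uniform stimuli on a rectangle of aspect ratio $\alpha\ge1$, a regular, organized and asymptotically optimal sequence exists if and only if $\alpha\le2/\sqrt3$.*

*Proof.* The map $u$ sends $\partial S$ onto $\partial\Omega$. By (5), each coordinate of $u^{-1}$ has gradient at most $\lambda\sqrt\rho$, so it is $\lambda$-Lipschitz for $d_\rho$. Hence $u(\frac12,\frac12)$ is at distance at least $1/(2\lambda)$ from $\partial\Omega$.

For almost every $t$, the image of the shorter horizontal segment from $t$ to $\partial S$ has $d_\rho$-length at most $\lambda/2$, again by (5). By continuity, $r\le\lambda/2$.

For uniform stimuli $r=1/(2\sqrt\alpha)$, so (ii) forces $\alpha\le\lambda^2=2/\sqrt3$. Conversely, if $\alpha\le2/\sqrt3$, the diagonal affine map of $S$ onto $\Omega$ is smooth and satisfies (5). ∎

In particular, on the uniform square of [1], the defect can be removed without thin cells. When (ii) fails, on the other hand, Theorem 1 cannot be improved to exact minimizers.

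**Corollary 2.** *Assume that $f$ is continuous and positive and that (ii) fails. Then, for all large $p$, no labelling by $I$ of an optimal $p^2$-point quantizer is organized.*

*Proof.* Optimal quantizers lie in $\Omega$. By a theorem of Gruber [15], there is a constant $B$ such that their points are at mutual distances at least $1/(Bp)$, and every point of $\Omega$ is within $B/p$ of one of them. Suppose that such quantizers are organized for infinitely many $p$.

By (O2), $|x_i-x_j|\le2B/p$ when $\|i-j\|_1=1$. This gives the upper bound in the definition of regularity.

For $i\ne j$, the cells that meet the segment $[x_i,x_j]$ have their weights within $B/p$ of it. By separation, there are at most $C\,p\,|x_i-x_j|$ of them, with $C$ depending only on $B$. They contain a chain of touching cells from $C_i$ to $C_j$. So (O1) gives $\|i-j\|_\infty\le C\,p\,|x_i-x_j|$.

The sequence is therefore regular, which contradicts Theorem 2. ∎

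For example, let $f$ be a Gaussian density with covariance $s^2\,\mathrm{Id}$, centered in the unit square and conditioned to it. Then $\rho\ge(4\pi s^2)^{-1}e^{-y^2/4s^2}$ at distance $y$ from the center. For $s\le1/5$ this gives
$$r\ge\frac1{\sqrt\pi}\int_0^{1/(4s)}e^{-y^2/2}\,dy>0.55 .$$
So large optimal quantizers of this law cannot be organized, although organized states reach their distortion asymptotically.

## 3 Conclusion

In the plane, perfect topology preservation has no asymptotic cost in distortion, whatever the density on the rectangle. For a continuous positive density, the conflict between quantization and organization lies in the geometry of the map: unless (5) has a bi-Lipschitz solution, an organized and asymptotically optimal sequence must have degenerating spacings.

We have not estimated the rate at which the defect vanishes, and we do not claim that the Kohonen algorithm finds these states. The problem in dimension three and higher remains open.
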